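# Three Rounds of Alternating Shuffling Are Differentially Indistinguishable from a Perfect Shuffle of All but 2√n Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating shuffler of Balle, Bell and Gascón places $n$ messages in a square array and repeatedly shuffles the rows and transposes. They asked whether a few rounds can stand in for the trusted shuffler in private data analysis, and whether three rounds are differentially oblivious with good parameters. We answer both questions, assuming the row shuffles are uniform and secret. Let $\Lambda=\log(n/\delta)$. Each bound on $\epsilon$ below holds whenever it is at most one.

Three rounds are $(O(\Lambda^{5/2}/\sqrt n),\delta)$-indistinguishable from a shuffler that permutes all but $2\sqrt n$ messages uniformly. Hence any non-interactive shuffle protocol with $m$ messages per user that tolerates $2\sqrt n$ corrupted users can run unchanged on three rounds, at an additive cost of $O((\Lambda^{5/2}+m\Lambda)/\sqrt n)$ in $\epsilon$. With four rounds no tolerance to corruption is needed. Three rounds are also $(O(\Lambda/\sqrt n),\delta)$-differentially oblivious. For every fixed $\ell\ge3$ and sufficiently small inverse-polynomial $\delta$, we determine the obliviousness of $\ell$ rounds up to logarithmic factors, and for $\ell\geq 4$ their distance from a perfect shuffle. The results are asymptotic, and we do not compute the constants.

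## 1 Introduction

In the shuffle model of differential privacy (DP), users randomize their data and send the resulting messages through a trusted shuffler [3, 6, 8]. Privacy proofs in this model assume a uniformly random permutation. Producing one is expensive when the work has to be spread over weak clients who communicate through an untrusted server. This has led to the study of approximate shufflers, notably the *differentially oblivious* (DO) shufflers of Gordon et al. [13], which only have to hide the transposition of two inputs.

Balle, Bell and Gascón [2] proposed the *alternating shuffler*, which shuffles only $\sqrt n$ messages at a time. They implemented it in a single-server model with $O(\sqrt n)$ communication per client. Every round adds interaction, so the number of rounds matters. Håstad's analysis [14] gives statistical distance $2^{-\sigma}$ from uniform after $O(1+\sigma/\log n)$ rounds. Balle et al. asked whether two or three rounds are already enough for private data analysis. For two rounds they proved a weak amplification theorem and the security of a summation protocol. They also showed that two rounds are not DO and can destroy the privacy of randomized response. They left three rounds open.

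This work gives an answer that applies to protocols in general. We compute the distribution of the three-round permutation up to a factor $1+\tilde O(n^{-1/2})$, outside an event of negligible probability. The formula shows that the entire bias can be charged to $2\sqrt n$ messages, and that these can be chosen to avoid the user under attack. Protocols meant for the threat model of [2] must already tolerate a constant fraction of corrupted users, and the bias amounts to $2\sqrt n$ further corruptions. The same method settles the DO question and shows that a fourth round removes the need for robustness.

Section 2 fixes the model, and Section 3 describes the results and earlier work. Section 4 states the theorems, and Section 5 gives consequences for implementations. The proofs are in Appendix A.

## 2 Setup

### 2.1 Preliminaries

**Differential privacy.** We write $\mu\simeq_{\epsilon,\delta}\nu$ if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$. A mechanism is $(\epsilon,\delta)$-DP if its output distributions satisfy this relation whenever one user's input changes. Throughout, $0<\delta<1$ and $\Lambda=\log(n/\delta)$.

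**Shufflers.** A shuffler is the distribution of a random permutation $\pi$ from messages to output positions, independent of the contents of the messages. The uniform shuffler is $U$. We call a shuffler:

- *$(\epsilon,\delta)$-DO* if $\pi\simeq_{\epsilon,\delta}\pi\tau$ for every transposition $\tau$;
- *$(\epsilon,\delta)$-uniform* if $\pi\simeq_{\epsilon,\delta}U$;
- *$t$-defective* if it first chooses a set $V$ of at most $t$ messages and their output positions, from any distribution, and then places the other messages uniformly in the remaining positions. It *spares* a set $T$ if $V$ never meets $T$.

**Alternating shuffling.** Let $n=k^2$ with $k\ge2$, padding with constant dummy messages if necessary. The messages start in a fixed $k\times k$ array. A round shuffles each row uniformly and independently, and then transposes the array. We write $\mu_\ell$ for the resulting shuffler after $\ell$ rounds. The initial row of a message is its *source*.

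### 2.2 Setting & Threat Model

In a non-interactive shuffle protocol, each user applies a randomizer with independent private coins and submits $m$ messages. The cells assigned to a user do not depend on the data. Here $n$ counts messages rather than users. The adversary knows the initial arrangement and sees the output, but does not see the row permutations. We do not use a public random permutation.

Following Balcer et al. [1], a protocol is *$t$-robustly $(\epsilon,\delta)$-DP* if, after any set of at most $t$ users is removed, the multiset of messages sent by the others is $(\epsilon,\delta)$-DP.

## 3 Overview of Contributions

**The bias of three rounds.** Two messages with the same source share an output column with probability $1/k$ after three rounds. Under $U$ the probability is $1/(k+1)$. Let $Q(\pi)$ count the pairs of messages that share both their source and their output column, and define
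$$\rho(\pi)\ \propto\ (1+1/k)^{Q(\pi)}.$$
We show that $\mu_3$ is indistinguishable from $\rho$. Expanding the power writes $\rho$ as a mixture of shufflers that tie about $k/2$ pairs together and are otherwise uniform.

**Hiding a swap.** Three rounds correspond to a union of $k$ independent random perfect matchings, of which the adversary sees only the union. Exchanging edges between matchings along cycles leaves the union unchanged. We use such exchanges to move the effect of a swap into any one of $\Omega(k)$ matchings, and averaging over that choice gains a factor of about $k^{-1/2}$. An exact symmetry lets us gain this factor twice, which gives obliviousness. After removing an explicit linear term we gain it four times, which identifies $\rho$.

**More rounds.** We also bound the joint effect of any fixed number of swaps. An extra round turns the effect of $r$ swaps into that of $r+1$ swaps, and so gains about $1/k$.

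| Rounds | Best $\epsilon$ for DO | Best $\epsilon$ for uniformity | Protocols that stay private |
|---|---|---|---|
| 2, from [2] | none | none | not all robust ones |
| 3 | $\tilde\Theta(n^{-1/2})$ | $\Omega(1)$ | all $2\sqrt n$-robust ones with $m\Lambda\ll\sqrt n$ |
| fixed $\ell\ge4$ | $\tilde\Theta(n^{-(\ell-2)/2})$ | $\tilde\Theta(n^{-(\ell-3)/2})$ | all |

*Table 1. Here $\delta=n^{-a}$ for a constant $a>(\ell-1)/2$. The upper bounds also hold for much smaller $\delta$.*

### 3.1 Related Work

The closest work is [2], which remarks that three rounds achieve DO parameters of order $(0,n^{-1/4})$ and $(n\log n,0)$. Håstad's corrected bound [14] on the statistical distance after $\ell$ rounds is $O(n^{1-j/4}\log^{j/2}n)$, with $j=\lfloor(\ell-1)/2\rfloor$. No bound on statistical distance can give negligible $\delta$ at constant $\ell$, by Theorem 6 below. Zhou and Shi [19] prove amplification for DO shufflers, and Ghazi et al. [12] analyze summation under another kind of imperfect shuffler. These results concern particular families of protocols.

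Recent preprints of OpenAI [18] use row–column decompositions to show that an absolute number of sweeps mixes the Thorp shuffle on $2^d$ cards, with accompanying $L^2$ estimates. Mironov [17] obtains pointwise uniformity from $O(n\log n)$ random switches. Our concern is the exact small number of rounds, including three, where the permutation has not yet mixed.

For fixed degree, unions of random matchings are compared with random regular graphs through counts of short cycles [15]; see [10, 11] for recent related comparisons. Theorem 1(i) is a dense analogue in which only parallel edges matter.

Several of our tools are classical. The cycle exchanges are Kempe changes, also used for random Latin squares [5]. The martingale in Lemma 4 is Maurey's [16]. The mixture representation of $\rho$ is the Fortuin–Kasteleyn expansion, in the form given by Edwards and Sokal [7].

## 4 Properties of Alternating Shuffling

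### 4.1 Three Rounds Suffice for Robust Protocols

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

1. *If $\eta=C\Lambda^{5/2}/\sqrt n\le1$, then $\mu_3\simeq_{\eta,\delta}\rho$.*
2. *If $T$ is a set of $m$ messages and $\eta_m=C(\Lambda^{5/2}+m\Lambda)/\sqrt n\le1$, then $\mu_3$ is $(\eta_m,\delta)$-indistinguishable from a $2\sqrt n$-defective shuffler that spares $T$.*

We refer to these two parts as (i) and (ii).

**Corollary 2.** *Suppose a non-interactive protocol with $m$ messages per user is $2\sqrt n$-robustly $(\epsilon,\delta_0)$-DP, and $\eta_m\le1$. Run on three rounds of alternating shuffling, it is*
$$\big(\epsilon+2\eta_m,\ e^{\eta_m}\delta_0+(1+e^{\epsilon+\eta_m})\delta\big)\text{-DP}.$$

*Proof.* Let $T$ be the messages of the user whose input changes, and take the defective shuffler of Theorem 1(ii). Condition on $V$ and its output positions, and remove the at most $2\sqrt n$ users who own a message in $V$. The target user is not among them. The output can be simulated from the multiset of remaining messages and the independent messages of the removed users. It is therefore $(\epsilon,\delta_0)$-indistinguishable on the two inputs, and remains so after averaging over the conditioning. Applying Theorem 1(ii) on each input gives the claim. ∎

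No such statement holds for two rounds with a fixed arrangement. Randomized response with local parameter $0.51\log n$ is $2\sqrt n$-robustly $(o(1),n^{-2})$-DP by [9]. Under two rounds it is not $(O(1),1-\Omega(1))$-DP [2, §4.3].

### 4.2 Three Rounds Are DO

**Theorem 3.** *For every $\ell\ge3$ there is a constant $C_\ell$ such that $\mu_\ell$ is $(\epsilon,\delta)$-DO with*
$$\epsilon=C_\ell\,(\Lambda/\sqrt n)^{\ell-2},$$
*provided this is at most one.*

The case $\ell=3$ answers the question in [2, §6]. It allows a small constant $\epsilon$ together with $\delta=e^{-\Omega(\sqrt n)}$.

### 4.3 Four Rounds Suffice for All Protocols

A shuffler that is oblivious at a scale below $n^{-1/2}$ is close to uniform.

**Lemma 4.** *There is an absolute constant $C$ such that every $(\epsilon,\delta)$-DO shuffler with $\delta\le1/e$ and $\eta=C\epsilon\sqrt{n\log(1/\delta)}\le1$ is $(\eta,Cn\delta)$-uniform.*

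Applying Theorem 3 with $\delta/(Cn)$ in place of $\delta$, and then Lemma 4, gives the following.

**Theorem 5.** *For every $\ell\ge4$ there is a constant $C_\ell$ such that $\mu_\ell$ is $(\eta,\delta)$-uniform with*
$$\eta=C_\ell\,\Lambda^{\ell-3/2}\,n^{-(\ell-3)/2},$$
*provided this is at most one.*

By post-processing, any $(\epsilon,\delta_0)$-DP mechanism that calls a uniform shuffler once on $n$ messages can use four rounds instead. Its guarantee is that of Corollary 2, with $\eta=O(\Lambda^{5/2}/\sqrt n)$ in place of $\eta_m$.

### 4.4 The Powers of $n$ Cannot Be Improved

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $\ell\ge3$ and $\delta\le c\,n^{-(\ell-1)/2}$:*

1. *if $\mu_\ell$ is $(\epsilon,\delta)$-DO, then $\epsilon\ge c\,n^{-(\ell-2)/2}$;*
2. *if $\mu_\ell$ is $(\epsilon,\delta)$-uniform, then $\epsilon\ge c\,n^{-(\ell-3)/2}$.*

In particular, the defective shuffler in Theorem 1 cannot be replaced by $U$. Taking $\epsilon=0$ shows that statistical distance $2^{-\sigma}$ requires $\Omega(\sigma/\log n)$ rounds.

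## 5 Implementations of Approximate Shuffling

**The single-server protocol.** The protocol of [2, §5.3] implements $\ell$ rounds with $O(\ell\sigma)$ rounds of interaction, where $\sigma$ is the statistical security parameter. For fixed $\ell$ it uses $O(\sqrt n)$ communication per client. It assumes decisional Diffie–Hellman, a semi-honest server, and suitably bounded fractions of corruptions and dropouts. Supporting arbitrary protocols through Håstad's bound costs $O(\sigma+\sigma^2/\log n)$ rounds of interaction. By Theorem 5, $O(\sigma)$ suffice for computational DP, with an additive loss of $O((\sigma+\log n)^{5/2}/\sqrt n)$ in $\epsilon$ when this is small.

**Accounting.** Any numerical privacy bound for the uniform shuffler applies to four rounds after adding $2\eta$ and adjusting $\delta$ as in Corollary 2. For three rounds, one computes the bound with the worst set of at most $2\sqrt n$ users removed and adds $2\eta_m$. Using this in practice would require explicit constants.

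## 6 Conclusion

With a fixed initial arrangement, three rounds are necessary and sufficient for obliviousness, and for preserving the privacy of robust protocols with few messages per user. Four are necessary and sufficient for $(o(1),\delta)$-uniformity with negligible $\delta$. Two questions remain.

**What Are the Right Constants and Logarithms?** Our lower bounds do not match the powers of $\Lambda$. We make no claim about practical values of $n$.

**What Happens in Higher Dimensions?** In a $d$-dimensional array, the natural analogue of three rounds has $2d-1$ rounds. Our cycle exchanges need the middle permutations to be uniform, and there they are not.

## A Proofs from Section 4

### A.1 Conventions

**Labellings.** A *labelling* is a map $\lambda:[n]\to[k]$ whose fibres have size $k$. Write $\lambda\perp\lambda'$ if $(\lambda,\lambda'):[n]\to[k]^2$ is a bijection. Let $\lambda_t(z)$ be the row of message $z$ during round $t$. Then $\lambda_1$ gives the sources, and $\lambda_{t+1}$ is uniform among the labellings with $\lambda_{t+1}\perp\lambda_t$.

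After $\ell$ rounds, $\lambda_\ell$ gives the output columns, and the order within each column is uniform. The order within columns is also uniform under $U$ and $\rho$. We can therefore regard all three as distributions on labellings. With
$$PF(\lambda)=\operatorname{avg}_{\lambda'\perp\lambda}F(\lambda'),\qquad \nabla_\tau F(\lambda)=F(\lambda)-F(\lambda\tau),$$
we have $\mu_{\ell+1}=P\mu_\ell$, and $P$ commutes with $\nabla_\tau$. If $\tau$ swaps two messages with the same source, then $\nabla_\tau\mu_\ell=0$.

**Approximate domination.** Constants $C,c>0$ may depend on the number of rounds and swaps considered. We assume $k$ is large and fix $L$ with $\log k\le L\le ck$. In the end we take $L=C\Lambda$. The hypotheses of the theorems guarantee these conditions once their constants are large enough.

For functions $\xi$ and $\nu\ge0$ on a finite set, write
$$\xi\preceq\nu\quad\text{if}\quad\sum(|\xi|-C\nu)_+\le k^Ce^{-L}.$$
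This relation is transitive. It is preserved by Markov kernels and by multiplying both sides by a nonnegative function bounded by $k^{O(1)}$. We may add $k^{O(1)}$ such relations with uniform constants. We may also convolve two of them when all total masses are $k^{O(1)}$.

For $\ell\ge2$, each fibre of $\lambda_\ell$ takes one independent uniform message from each fibre of $\lambda_{\ell-1}$. Given $\lambda_{\ell-1}$, the number of messages with a given source and label is thus a sum of independent Bernoulli variables with total mean one. By a Chernoff bound,
$$\mu_\ell(\text{some source and label are shared by more than }L+2\text{ messages})\le k^2e^{-L}.\tag{1}$$

**Matchings as polynomials.** Consider bipartite multigraphs with $k$ *sources* and $k$ *sinks*. We encode a multigraph by the monomial $\prod X_e$ over its edges, and a signed measure on multigraphs by the corresponding polynomial. Independent union becomes multiplication, and $\preceq$ is applied to coefficients.

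For a partial matching $H$, let $p_H$ be the distribution of the edges outside $H$ in a uniform perfect matching containing $H$. We call the edges of $H$ *pinned*. The polynomial $p_H$ depends only on the vertices covered by $H$. Put $p=p_\emptyset$.

Below, pinned sets have bounded size and $K=\Theta(k)$. The matchings in a factor $p^K$ are called *helpers*. Let $M_e$ multiply each monomial by its degree in $X_e$. Exchangeability of the helpers gives
$$X_e\,p_e\,p^{K-1}=\frac kK\,M_e\,p^K.\tag{2}$$

### A.2 Exchanging Edges Along Cycles

The union of two perfect matchings consists of alternating cycles, where a shared edge counts as a cycle of length two. Exchanging the two matchings on the cycle through a given vertex is an involution that preserves their union. We will use that, in a uniform permutation, the cycle through one point avoids $s$ other given points with probability $1/(s+1)$.

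**Lemma 7.** *If $H\cup\{e\}$ is a partial matching and $e\notin H$, then*

*(a) $p_{H\cup e}\,p^K\preceq p_H\,p_e\,p^{K-1}$;*

*(b) $X_e\,p_{H\cup e}\,p^K\preceq L\,p_H\,p^K$.*

*Proof.* Take a uniform matching containing $H\cup\{e\}$, and $K$ helpers. Call helper $t$ successful if its alternating cycle through $e$ avoids $H$. These events are independent, with probability $1/(|H|+1)$ each.

On success, exchanging along that cycle moves $e$ to helper $t$ and preserves the multigraph of unpinned edges. This maps the successful configurations injectively into those where the first matching contains $H$ and helper $t$ contains $e$. The size of this target space is $(k-|H|)/k$ times that of the original space. So the part of $p_{H\cup e}p^K$ on which $t$ succeeds is at most $p_Hp_ep^{K-1}$, coefficientwise. Except with probability $e^{-\Omega(K)}$, at least $K/(2|H|+2)$ helpers succeed. Averaging over $t$ proves (a).

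Under the left side of (2), the multiplicity of $e$ is $1+\mathrm{Bin}(K-1,1/k)$, which is $O(L)$ except with probability $e^{-L}$. Thus $X_ep_ep^{K-1}\preceq Lp^K$, and (b) follows from (a). ∎

Now let $\sigma=(\sigma_1,\dots,\sigma_s)$ be a bounded number of independent uniform perfect matchings with pinned sets $H_1,\dots,H_s$. We call their indices *colours*. Let $X^\sigma$ be the monomial of all unpinned edges.

A *site* consists of distinct vertices $w,w'$ on the same side and distinct colours $a,b$. Its edges are the $a$-edge at $w$ and the $b$-edge at $w'$. *Switching* the site exchanges the endpoints $w,w'$ of these two edges.

**Lemma 8.** *Fix a site, and let $X^\sigma_{\rm sw}$ be the monomial after switching it. If $|F(\sigma)|\le1$ and $F$ vanishes when an edge of the site is pinned, then*
$$\mathbb E\big[F\cdot(X^\sigma-X^\sigma_{\rm sw})\big]\,p^K\preceq\sqrt{L/k}\ \mathbb E[X^\sigma]\,p^K.$$

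*Proof.* By symmetry, suppose $w,w'$ are sources, and view matchings as bijections from sources to sinks. If $\sigma_a(w)=\sigma_b(w')$, switching has no effect, so we may set $F=0$ there.

For a helper $t$, let $\Phi_t$ first exchange colours $a,t$ on their cycle through $w$, and then exchange colours $b,t$ on their cycle through $w'$. Call $t$ successful if neither cycle contains a pinned edge and the second cycle avoids $w$. On success, $\Phi_t$ preserves the pins and the unpinned multigraph, and it puts both edges of the site in helper $t$. It is injective, being a composition of involutions.

*Success has constant probability.* Fix $\sigma$ with $F\ne0$, and put $w^*=\sigma_b^{-1}\sigma_a(w)$, so that $w^*\ne w'$. Let $S$ consist of $w'$, $w^*$ and the sources of $H_a\cup H_b$, with $w$ removed. With probability $1/(|S|+1)$, the cycle of the uniform permutation $\sigma_a^{-1}\sigma_t$ through $w$ avoids $S$. It then contains no pinned edge.

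Condition on that cycle. Let $\sigma_t'$ be the helper after the first exchange, and put $\gamma=\sigma_b^{-1}\sigma'_t$. The law of $\gamma$ is invariant under right multiplication by permutations of $S$. Its first-return map to $S$ is therefore uniform. So with probability $1/|S|$, the cycle of $\gamma$ through $w'$ meets $S$ only in $w'$. This cycle also avoids $w$, because $\gamma(w)=w^*$ is either $w$ itself or a point of $S\setminus\{w'\}$. Since the $b$-edge at $w'$ is unpinned, $t$ is successful.

Given $\sigma$, the helpers thus succeed independently, with a common probability $\psi(\sigma)\ge1/(|S|(|S|+1))$.

*Averaging over helpers.* Let $I_t$ indicate success and let $N=\sum_tI_t$. Put $N^*=N$ if $|N-\psi K|\le\sqrt{KL}$, and $N^*=\psi K$ otherwise. Then $\sum_tI_t/N^*$ is always $O(1)$, and it equals one except with probability $2e^{-2L}$. Also, always,
$$\left|\frac1{N^*}-\frac1{\psi K}\right|=O(\sqrt L\,K^{-3/2}).\tag{3}$$

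Write $\omega$ for the configuration including helpers, and let $R_t$ replace $\sigma_t$ by $\sigma_t\circ(w\,w')$. On success,
$$X^\omega-X^\omega_{\rm sw}=X^{\Phi_t\omega}-X^{R_t\Phi_t\omega}.$$
Define $g_t=(FI_t/N^*)\circ\Phi_t^{-1}$ on the image of the successful configurations with $F\neq0$, and $g_t=0$ elsewhere. The measure on configurations is uniform. By a change of variables, the left side of the lemma is within $\ell^1$ distance $O(e^{-L})$ of
$$\mathbb E\Big[\sum_t(g_t-g_t\circ R_t)\,X^\omega\Big].$$

Replace $N^*$ by $\psi K$ in the definition of $g_t$. By (3), this changes the sum by $O(\sqrt{L/K})$ pointwise. After the replacement, $g_t$ depends only on $\sigma$ and helper $t$. Given $\sigma$, the terms $g_t-g_t\circ R_t$ are then independent, have mean zero, and are $O(1/K)$. By Hoeffding's inequality their sum is $O(\sqrt{L/K})$ except with probability $2e^{-L}$, and it is always $O(1)$. ∎

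**Lemma 9.** *Consider a bounded number $d$ of sites, where the location of each may depend on the edges of earlier ones. Let $|F(\sigma)|\le1$, with $F=0$ unless the $2d$ site edges are unpinned and distinct as coloured edges. Obtain $D^\sigma$ from $X^\sigma$ by replacing, at every site, the product of its two variables by that product minus its switched version. Then*
$$\mathbb E[F D^\sigma]\,p^K\preceq(L/k)^{d/2}\,\mathbb E[X^\sigma]\,p^K.$$
*Suppose also that $F=0$ unless a given colour contains one further unpinned edge, determined by the site edges. Then the bound improves by a factor $L/k$.*

*Proof.* Split the helpers into $d+1$ groups of size $\Theta(k)$. Condition on the edges of the first $d-1$ sites, and discard the values for which $F$ vanishes identically. This conditioning pins those edges, makes their factor in $D^\sigma$ a fixed polynomial, and fixes the location of the last site. Apply Lemma 8 to that site with one group of helpers.

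If $\nu$ is the law of a random monomial $X$, then $\xi\preceq\alpha\nu$ implies that $\xi$ is within $\ell^1$ distance $k^Ce^{-L}$ of $\mathbb E[F'X]$ for some $|F'|\le C\alpha$. Indeed, take $F'$ to be the ratio $\xi/\nu$, clipped at $\pm C\alpha$. So the last site has been removed, and $F$ has become a weight $F'=O(\sqrt{L/k})$ that depends on $\sigma$ and on the group just used. Set $F'=0$ on the discarded values and undo the conditioning. Now condition on the used group, rescale $F'$, and repeat with $d-1$ sites.

For the last claim, begin by pinning all site edges. The further edge has conditional probability $O(1/k)$. Lemma 7(b), with the spare group, replaces $F$ in the same way by a weight of size $O(L/k)$. ∎

### A.3 The Effect of One Swap

Fix sources $u\ne u'$ and sinks $v\ne v'$, and put
$$\Pi=p_{uv}\,p_{u'v'},\qquad\Gamma=\Pi-p_{uv'}\,p_{u'v},\qquad q=p_{\{uv,u'v'\}}=p_{\{uv',u'v\}},$$
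$$\Delta=M_{uv}+M_{u'v'}-M_{uv'}-M_{u'v}.$$
By Lemma 7(a),
$$q\,p^{K+1}\preceq\Pi\,p^K.\tag{4}$$

**Lemma 10.**

*(a) $\Gamma p^K\preceq(L/k)\,\Pi p^K$.*

*(b) $\Gamma p^{k-2}-\frac1k\Delta(qp^{k-1})\preceq(L/k)^2\,\Pi p^{k-2}$.*

*(c) $(qp-\Pi)p^K\preceq(L/k)\,\Pi p^K$.*

*Proof.* In $\Pi$, let colour $a$ have $uv$ pinned and colour $b$ have $u'v'$ pinned. Each of $u,u',v,v'$ meets exactly one unpinned edge. Let $A$ rename $u\leftrightarrow u'$ in a polynomial, and let $B$ rename $v\leftrightarrow v'$. Then $\Gamma=(1-A)\Pi$.

(a) Let $\Pi^\circ$ be the part of $\Pi$ with no unpinned edge between $\{u,u'\}$ and $\{v,v'\}$. Since $AB\Pi^\circ=\Pi^\circ$,
$$(1-A)\Pi^\circ=\tfrac12(1-A)(1-B)\Pi^\circ.\tag{5}$$
Here $A$ and $B$ switch two sites with four distinct edges. Lemma 9 gives $((1-A)\Pi^\circ)p^K\preceq(L/k)\Pi p^K$.

The rest of $\Pi$ is the event that $b$ contains $uv$ or $a$ contains $u'v'$. By inclusion–exclusion,
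$$
\begin{aligned}
(1-A)(\Pi-\Pi^\circ)={}&\frac{X_{uv}p_{uv}+X_{u'v'}p_{u'v'}-X_{uv'}p_{uv'}-X_{u'v}p_{u'v}}{k-1}\,q\\
&-\frac{X_{uv}X_{u'v'}-X_{uv'}X_{u'v}}{(k-1)^2}\,q^2 .
\end{aligned}\tag{6}
$$
Multiply by $p^K$. By Lemma 7(b) and (4), the first term is $\preceq(L/k)\Pi p^K$. Using Lemma 7(b) twice, the second is $\preceq(L/k)^2\Pi p^K$. This proves (a).

(b) Take $K=k-2$. By (2), the first term of (6) times $p^K$ equals $\frac{k}{(k-1)^2}\Delta(qp^{k-1})$. Replacing the coefficient by $1/k$ changes this term by a relative amount $O(1/k)$, which is within the allowed error. It remains to improve the bound on (5) to $(L/k)^2$.

Let $uw$ and $zv$ be the $b$-edges at $u$ and $v$, and let $u'w'$ and $z'v'$ be the $a$-edges at $u'$ and $v'$. A tilde will denote the analogous object in the graph with $u,u',v,v'$ deleted. Put $\tilde\Pi=\tilde p_{zw}\tilde p_{z'w'}$. Then
$$(1-A)(1-B)\Pi^\circ=\sum_{w,w',z,z'}\frac{(X_{uw}X_{u'w'}-X_{uw'}X_{u'w})(X_{zv}X_{z'v'}-X_{z'v}X_{zv'})}{(k-1)^2(k-2)^2}\ \tilde\Pi ,$$
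where the indices range over the smaller graph. The coefficient of $\tilde\Pi$ is antisymmetric in $(w,w')$ and in $(z,z')$. In particular, we may assume $w\ne w'$ and $z\ne z'$.

Let $\tilde\Pi^\circ$ be the part of $\tilde\Pi$ with no edge between $\{z,z'\}$ and $\{w,w'\}$. On the remaining part, $a$ contains $zw$ or $b$ contains $z'w'$. Split this into two disjoint cases. Each has two sites and one further edge, so Lemma 9 gives the factor $(L/k)^2$.

Let $\tilde A$ rename $z\leftrightarrow z'$ and let $\tilde B$ rename $w\leftrightarrow w'$. Applying either to $\tilde\Pi^\circ$ is the same as exchanging the corresponding summation indices. By antisymmetry, we may therefore replace $\tilde\Pi^\circ$ in the sum by $\frac14(1-\tilde A)(1-\tilde B)\tilde\Pi^\circ$. There are now four sites with eight distinct edges, and Lemma 9 again gives $(L/k)^2$. This proves (b).

(c) Let $q_{st}$ be the law of a uniform perfect matching with sources $u,u'$ and sinks $s,t$ deleted. Expanding at $u$ and $u'$ gives
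$$\Pi=\sum_{w\ne v',\,w'\ne v}\frac{X_{uw}X_{u'w'}}{(k-1)^2}\,q_{vw'}q_{v'w},\qquad qp=\sum_{w\ne w'}\frac{X_{uw}X_{u'w'}}{k(k-1)}\,q_{vv'}q_{ww'}.$$

The terms where $v,v',w,w'$ are not distinct are covered by a bounded number of events. Each requires a matching to contain a specified edge; for the event $w=w'$, first pin $uw$. By Lemma 7(b) and (4), these terms contribute $\preceq(L/k)\Pi p^K$.

For the other terms put $\Pi'=q_{vw'}q_{v'w}$. Let $B_1$ rename $v'\leftrightarrow w'$ and let $B_2$ rename $v\leftrightarrow w$. Each sends $\Pi'$ to $q_{vv'}q_{ww'}$, and together they fix $\Pi'$. Hence
$$\Pi'-q_{vv'}q_{ww'}=\tfrac12(1-B_1)(1-B_2)\Pi'.$$
These are two sites whose four edges have distinct sinks, so Lemma 9 gives the factor $L/k$. Finally, the two normalizing constants differ by a factor $1+O(1/k)$, which (4) absorbs. ∎

### A.4 Proof of Theorem 3

Call transpositions $\tau_1,\dots,\tau_r$ *separated* if they move $2r$ messages with distinct sources. Theorem 3 is the case $r=1$ of the next proposition, with $L=C\Lambda$.

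**Proposition 11.** *For fixed $\ell\ge3$ and $r\ge1$, and separated $\tau_1,\dots,\tau_r$,*
$$\nabla_{\tau_1}\cdots\nabla_{\tau_r}\mu_\ell\preceq(L/k)^{\ell-3+r}\mu_\ell .$$

*Proof.* We use induction on $\ell$, for all $r$ at once. Call the $2r$ moved messages *marked*.

**Three rounds.** View message $z$ as an edge from source $\lambda_1(z)$ to sink $\lambda_3(z)$, with colour $\lambda_2(z)$. The $k$ colours form independent uniform perfect matchings. The marked messages have independent uniform colours, independent of these matchings.

Both sides of the claim are invariant under permuting unmarked messages that share a source. The orbits are specified by the sinks of the marked messages and the multigraph of unmarked messages. So we may sum over orbits, fix the marked sinks, and compare polynomials.

Splitting according to which marked edges share a colour, $\mu_3$ becomes
$$\sum_h\alpha_h\Big(\prod_{H\in h}p_H\Big)p^{k-|h|},\qquad\alpha_h=\frac{(k)_{|h|}}{k^{2r}\prod_{H\in h}(k)_{|H|}} .\tag{7}$$
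Here $h$ ranges over partitions of the marked edges into partial matchings, and $(k)_j$ is a falling factorial. If $h_0$ is the partition into singletons, then $\alpha_h=O(k^{|h|-2r})\,\alpha_{h_0}$.

The swap $\tau_i$ exchanges the sources $u_i,u_i'$ of two marked edges. It changes neither the admissible partitions nor their weights, so we can treat each $h$ separately. If the two edges of some pair lie in one block, that swap does not change the term, and the difference is zero.

Otherwise, form a multigraph whose vertices are the blocks of $h$ and whose edges are the $r$ pairs. The $r$-fold difference factors over its components. Give each component $\Theta(k)$ of the helpers.

A component with one pair contributes $\Gamma$, or zero if its two sinks agree. Lemma 10(a) gives the factor $L/k$.

A component with $j\ge2$ pairs has $2j$ marked edges and at most $j+1$ blocks. It therefore contributes a factor $O(k^{-(j-1)})$ to $\alpha_h/\alpha_{h_0}$. Suppose the marked edges at $u_i$ and $u_i'$ have colours $a$ and $b$. Renaming $u_i\leftrightarrow u_i'$ in these two matchings shows that exchanging the pinned sources has the same effect, in distribution, as switching the $b$-edge at $u_i$ with the $a$-edge at $u_i'$. The resulting $j$ sites have distinct sources, so Lemma 9 gives the factor $(L/k)^{j/2}$. In total the component gains
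$$k^{-(j-1)}(L/k)^{j/2}\le(L/k)^j .$$

Repeated use of Lemma 7(a) now splits all blocks into singletons. Multiplying over components, the difference for $h$ is $\preceq(L/k)^r$ times the $h_0$ term of (7). That term is at most $\mu_3$, and there are boundedly many $h$.

**One more round.** Put $F=\mu_\ell$, $G=\nabla_{\tau_1}\cdots\nabla_{\tau_r}F$ and $\alpha=(L/k)^{\ell-3+r}$. We must show that $PG\preceq(L/k)\,\alpha\,PF$.

Write $\tau_1=(x\,y)$. If $\lambda(x)=\lambda(y)$, then $PG(\lambda)=0$. So assume $\lambda(x)\ne\lambda(y)$, and consider $\lambda'\perp\lambda$. If $\lambda'(x)=\lambda'(y)$, then $G(\lambda')=0$. Otherwise define messages $z,z'$ by
$$(\lambda,\lambda')(z)=(\lambda(x),\lambda'(y)),\qquad(\lambda,\lambda')(z')=(\lambda(y),\lambda'(x)).$$
The map
$$\lambda'\mapsto\lambda'\circ(x\,z)(y\,z')=\lambda'\circ(x\,y)(z\,z')$$
is an involution on these labellings. It preserves orthogonality to $\lambda$, and it does not change $z$ or $z'$.

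Let $\mathcal E$ be the event that $z$ or $z'$ has the source of a marked message. Outside $\mathcal E$, the transposition $(z\,z')$ commutes with every $\tau_i$. Since $G$ changes sign under $\tau_1$, its average over $\lambda'$ and the image of $\lambda'$ is $\frac12\nabla_{(z\,z')}G(\lambda')$. This vanishes if $z,z'$ share a source. Otherwise it is a separated difference of order $r+1$. Apply the induction hypothesis and sum the error terms over the possible $z,z'$. The contribution from outside $\mathcal E$ is then $\preceq(L/k)\,\alpha\,PF$.

On $\mathcal E$ we use $G\preceq\alpha F$. It remains to show that, as functions of $\lambda$,
$$\operatorname{avg}_{\lambda'\perp\lambda}\big[\mathbf 1_{\mathcal E}F(\lambda')\big]\preceq(L/k)\,PF.\tag{8}$$
The induction hypothesis with $r=1$ gives $F\preceq F(\cdot\,\tau)$ for every transposition $\tau$. For messages $t,t'$ with $\lambda(t)=\lambda(t')=\lambda(x)$, the swap $(t\,t')$ fixes $y$ and preserves orthogonality to $\lambda$. Hence, on such $\lambda$,
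$$\operatorname{avg}\big[\mathbf 1_{\lambda'(t)=\lambda'(y)}F\big]\preceq\operatorname{avg}\big[\mathbf 1_{\lambda'(t')=\lambda'(y)}F\big].$$
The right side sums to $PF(\lambda)$ over the $k$ choices of $t'$. So the event $z=t$ contributes $\preceq PF/k$. By (1), outside a set of $PF$-mass $k^2e^{-L}$, only $O(L)$ messages $t$ in this fibre have a marked source. The same argument applies to $z'$, and (8) follows. ∎

### A.5 Proof of Lemma 4

Let $f$ be the density of the shuffler with respect to $U$, and take expectations under $U$. By enlarging $C$, we may assume that $n\delta$ and $n\epsilon^2$ are below a small absolute constant. Write $f^\tau(\pi)=f(\pi\tau)$. The DO property gives
$$|f-f^\tau|\le2\epsilon\min(f,f^\tau)+\beta_\tau,\qquad\beta_\tau\ge0,\quad\mathbb E\beta_\tau\le2\delta .$$

For any function $g$, reveal $\pi(1),\pi(2),\dots$ in order. The martingale increments are
$$d_i=\frac1{n-i+1}\sum_{j>i}\mathbb E\big[\nabla_{(i\,j)}g\mid\pi(1),\dots,\pi(i)\big].$$
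In particular,
$$\operatorname{Var}g\le n\max_\tau\mathbb E(\nabla_\tau g)^2.\tag{9}$$

First take $g=\min(f,2)$. Then $|\nabla_\tau g|\le4\epsilon+\beta_\tau$. Clip each $d_i$ to $[-4\epsilon,4\epsilon]$ and subtract its conditional mean. This gives martingale increments bounded by $8\epsilon$, and changes their sum by at most $4n\delta$ in $L^1$. Integrating Azuma's inequality gives, for $C$ large,
$$\mathbb E\big(|g-\mathbb Eg|-\eta/2\big)_+=O(n\delta).\tag{10}$$
Since $\mathbb Eg\le1$ and $\eta\le1$, it follows that $U(f>2)=O(n\delta)$.

Next we bound $s=\mathbb E[f\mathbf 1_{f>2}]$. Put $h=(\sqrt f-\sqrt2)_+$ and $f^*=\max(f,f^\tau)$. The difference $\nabla_\tau h$ vanishes unless $f^*>2$. In that case, using also $|f-f^\tau|\le f^*$,
$$(\nabla_\tau h)^2\le(f-f^\tau)^2/f^*\le8\epsilon^2f^*+2\beta_\tau .$$
Thus $\mathbb E(\nabla_\tau h)^2\le16\epsilon^2s+4\delta$. The support of $h$ has probability at most $1/2$, so $\mathbb Eh^2\le2\operatorname{Var}h$. By (9),
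$$s\le2\,\mathbb Eh^2+4\,U(f>2)\le64n\epsilon^2s+O(n\delta),$$
and hence $s=O(n\delta)$.

Both $\mathbb E|f-g|$ and $1-\mathbb Eg$ are at most $s$. So (10) gives $\mathbb E(|f-1|-\eta/2)_+=O(n\delta)$, which implies the lemma. ∎

### A.6 Proof of Theorem 1

Put $\theta=\log(1+1/k)$, $Q_0=\binom k2$ and $Y=\theta(Q-Q_0)$. There are $k\binom k2$ pairs of messages with a common source. It follows that $\mathbb E_{\mu_3}Y=0$ and $\mathbb E_UY\ge-1/2$. Thus $\rho=e^YU/Z$, with $Z\ge e^{-1/2}$ by Jensen's inequality.

**Lemma 12.** *The quantities $\mathbb E_{\mu_3}e^{2Y}$, $\mathbb E_{\mu_3}e^{-2Y}$ and $\mathbb E_Ue^{2Y}$ are $O(1)$.*

*Proof.* We use the inequality of Carlen, Lieb and Loss [4]: for a uniform permutation $\pi$ of $[k]$ and nonnegative functions $\phi_1,\dots,\phi_k$ on $[k]$,
$$\mathbb E\prod_i\phi_i(\pi(i))\le\prod_i\big(\operatorname{avg}_v\phi_i(v)^2\big)^{1/2}.$$

Fix $\lambda'$, and reveal a uniform $\lambda\perp\lambda'$ on one fibre of $\lambda'$ at a time. Let $a_{zv}\in[0,k]$ count the messages in earlier fibres that have the source of $z$ and label $v$. Then $Q=\sum_za_{z,\lambda(z)}$. The averages $\bar a_z=\operatorname{avg}_va_{zv}$ depend only on $\lambda'$, and their sum is $\bar Q=\mathbb E[Q\mid\lambda']\le Q_0$.

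For $|s|\le3/k$ we have
$$\operatorname{avg}_ve^{2s(a_{zv}-\bar a_z)}\le\exp\big(2Cs^2\operatorname{avg}_va_{zv}^2\big).$$
Also, $\sum_z\operatorname{avg}_va_{zv}^2$ is at most the sum of the squared source–label counts, which is $n+2Q$. Applying the inequality of [4] to each fibre in turn gives
$$\mathbb E\exp\big(s(Q-\bar Q)-Cs^2(n+2Q)\big)\le1.$$
Therefore
$$\mathbb E\exp\big((s-2Cs^2)(Q-\bar Q)\big)\le e^{Cs^2(n+2\bar Q)}=O(1).$$
For large $k$, the coefficient $s-2Cs^2$ takes both values $\pm2\theta$ on $|s|\le3/k$. For $\mu_3$, take $\lambda'=\lambda_2$, for which $\bar Q=Q_0$. For $U$, take $\lambda'$ uniform and use $\bar Q\le Q_0$. ∎

**Proof of part (i).** Write $\mu=\mu_3$. Consider a swap $\tau$ of two messages with distinct sources $u,u'$ and distinct sinks $v,v'$. In the encoding (7), $\mu$ is $\alpha_0\Pi p^{k-2}+\alpha_1qp^{k-1}$, with $\alpha_1=O(\alpha_0/k)$. The difference $\nabla_\tau\mu$ is $\alpha_0\Gamma p^{k-2}$, and multiplication by $\nabla_\tau Q$ is the operator $\Delta$.

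By Lemma 10(c) and (4), $\alpha_0qp^{k-1}-\mu\preceq(L/k)\mu$. By (1), $|\nabla_\tau Q|=O(L)$ outside $\mu$-mass $k^2e^{-L}$. Lemma 10(b) now gives
$$\nabla_\tau\mu-\frac{\nabla_\tau Q}{k}\,\mu\ \preceq\ (L/k)^2\mu .$$
If the two sources or the two sinks agree, the left side is zero. So for every $\tau$, outside a set of $\mu$-mass $k^Ce^{-L}$,
$$\frac{\mu(\lambda\tau)}{\mu(\lambda)}=\exp\big(Y(\lambda\tau)-Y(\lambda)+O(L^2/k^2)\big).\tag{11}$$

Let $\mu'=e^{-Y}\mu/Z'$ be normalized. Jensen's inequality and Lemma 12 give $1\le Z'=O(1)$. By Cauchy–Schwarz and Lemma 12, every set $E$ satisfies
$$\mu'(E)\le C\sqrt{\mu(E)},\qquad\mu(E)\le C\sqrt{\mu'(E)},\qquad\rho(E)\le C\sqrt{U(E)}.\tag{12}$$

Take $L=C'\Lambda$ with $C'$ large. By (11) and (12), $\mu'$ is $(O(L^2/k^2),\,k^Ce^{-L/2})$-DO. Lemma 4 then gives $\mu'\simeq_{\zeta,\delta_1}U$, with $\zeta=CL^{5/2}/k$ and $\delta_1=k^Ce^{-L/2}$.

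Let $\mathcal B$ be the set where $\mu'/U\notin[e^{-2\zeta},e^{2\zeta}]$. Applying indistinguishability to its upper and lower parts shows that $\mu'(\mathcal B)$ and $U(\mathcal B)$ are $O(\delta_1/\zeta)$. By (12), $\mu(\mathcal B)$ and $\rho(\mathcal B)$ are at most $k^Ce^{-L/4}\le\delta/n$.

Outside $\mathcal B$ we have $\mu/\rho=ZZ'\,\mu'/U=ZZ'e^{O(\zeta)}$. Summing over the complement of $\mathcal B$ shows that $ZZ'=e^{O(\zeta)}$. Hence $\mu\simeq_{O(\zeta),\,\delta/n}\rho$, which proves (i).

**Proof of part (ii).** Sample $\pi\sim\rho$. Keep each of the $Q(\pi)$ counted pairs independently with probability $1/(k+1)$. Let $\mathcal P$ be the set of kept pairs, and let $V$ be the set of messages in them. The joint law of $(\pi,\mathcal P)$ is proportional to
$$k^{-|\mathcal P|}\,\mathbf 1[\text{each pair in }\mathcal P\text{ shares a source and an output column}].$$
This depends on $\pi$ only through the positions of $V$. Given $\mathcal P$ and those positions, the other messages are therefore placed uniformly.

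Let $\mathcal H$ be the event that $|\mathcal P|\le k$ and $V\cap T=\emptyset$. It depends only on $\mathcal P$. So the law $\rho^*$ of $\pi$ given $\mathcal H$ is $2k$-defective and spares $T$.

Call $\pi$ good if $Y\le L$ and no source and label are shared by more than $L+2$ messages. By Lemma 12 and (1), the other permutations have $\mu$-mass $O(k^2e^{-L})$. By the bound just proved, their $\rho$-mass is $O(\delta/n)$.

For good $\pi$ we have $Q\le Q_0+2kL\le0.6k^2$, and at most $m(L+2)$ counted pairs meet $T$. A Chernoff bound and a union bound give
$$\Pr[\mathcal H^c\mid\pi]\le e^{-\Omega(k)}+m(L+2)/k .$$
Since $\rho^*(\pi)=\rho(\pi)\Pr[\mathcal H\mid\pi]/\Pr[\mathcal H]$, the distributions $\rho^*$ and $\rho$ are $(O((m+1)L/k),\,O(\delta/n))$-indistinguishable. Combining this with $\mu\simeq_{O(\zeta),\,\delta/n}\rho$ proves (ii). ∎

### A.7 Proof of Theorem 6

Let $s_t$ be the probability that two given messages share a row during round $t$. Messages in the same row are separated in the next round, and messages in different rows meet with probability $1/k$. Thus $s_{t+1}=(1-s_t)/k$, and
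$$s_\ell-\frac1{k+1}=\Big(-\frac1k\Big)^{\ell-1}\Big(s_1-\frac1{k+1}\Big).\tag{13}$$

For the first claim, take $x,y$ with different sources. Let $W\in[0,k]$ count the other messages that share both the source and the label of $x$. Its expectation is at most one, both before and after swapping $x$ and $y$. By (13), the two expectations differ by $(k-1)k^{1-\ell}$. So $(\epsilon,\delta)$-DO implies
$$\tfrac12k^{2-\ell}\le(e^\epsilon-1)+k\delta ,$$
and the claim follows.

For the second claim, (13) gives
$$|\mathbb E_{\mu_\ell}Q-\mathbb E_UQ|=k\binom k2k^{1-\ell}\frac{k}{k+1}\ge\frac{k^{4-\ell}}6 .$$
Under $U$, given the labels of the two swapped messages, $\nabla_\tau Q$ is either zero or a signed sum of four hypergeometric variables with bounded means. So (9) gives $\operatorname{Var}_UQ=O(k^2)$.

If $\mu_\ell\simeq_{\epsilon,\delta}U$, then $|\mu_\ell-U|\le(e^\epsilon-1)U+\beta$ for some $\beta\ge0$ of total mass at most $2\delta$. Testing against $Q-\mathbb E_UQ$, whose absolute value is at most $k^3$, yields
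$$k^{4-\ell}/6\le O(k)\,(e^\epsilon-1)+2k^3\delta .$$
For $\delta\le ck^{1-\ell}$ with $c$ small, this gives $\epsilon\ge ck^{3-\ell}$. ∎
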